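# In Finite-State I.I.D. Markets, Agents Who Neglect the Sample Size Can Match Only Rectifiable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Maximum Likelihood forecast depends on the observed frequencies, but not on the number of observations. This paper determines when some rule with this property survives against a Bayesian, almost surely under the Bayesian's prior. Markets are complete, agents share a discount factor, and the data are i.i.d. on $L$ states of positive probability. The prior must be rectifiable, that is, a countable mixture of atoms and of densities on Lipschitz surfaces. For $L\ge4$ this is also sufficient. For $L\le3$ one further condition, on the rational atoms of the prior, completes the characterization.

## 1. Introduction

Sandroni (2001) compares Maximum Likelihood and Bayesian agents who trade on the flips of a coin. If the Bayesian's prior has a density, both survive. If the bias is known to be rational, and the prior charges every rational number, the Maximum Likelihood agent is driven out of the market. The explanation offered is that he behaves as if the parameter space had dimension one, when it has dimension zero.

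The Maximum Likelihood agent has another handicap. He makes the same forecast after 3 heads in 10 flips as after 300 heads in 1000. The same is true of minimum distance and moment estimators, and of the subjects in Kahneman and Tversky (1972) who judged samples by their proportions alone. Call any such method a *frequency rule*. Would a better frequency rule have survived? More generally, against which priors can an agent afford to neglect the sample size?

The answer depends on the geometry of the prior, and dimension does not settle it. The first result is that, for every frequency rule, the part of the prior on which the rule survives is rectifiable. No regularity is assumed of the rule or of the prior. For example, a Bayesian with a singular continuous prior on the bias of a coin drives out every frequency rule, including rules designed with knowledge of that prior. This holds even if the prior has dimension one.

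The second result is a converse. With four or more states, every rectifiable prior is matched by some frequency rule. With two or three states there is exactly one other obstruction. The empirical frequency then hits a rational parameter infinitely often, which forces the value of the rule at that point. In Sandroni's example, therefore, no frequency rule survives at all the rational parameters. In the same example with four states, some rule does.

The link between likelihood ratios and survival is due to Sandroni (2000) and Blume and Easley (2006); see also Massari (2017). Grünwald and de Rooij (2005) and Grünwald and Kotłowski (2010) compare plug-in and Bayesian forecasts in misspecified exponential families. The closest result I know is that of Hill, Lane and Sudderth (1987). A frequency rule defines a generalized Pólya urn, and they show that an exchangeable two-color urn is Pólya, Bernoulli or deterministic. Survival requires much less than exchangeability: only that an exchangeable law be absolutely continuous with respect to the law of the urn. I characterize the exchangeable laws for which this is possible, for any number of colors, when the prior lies in the interior of the simplex. In Gaussian noise, Liu (2026) proves a related rigidity theorem from an exact identity at two noise levels.

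The proofs use the theory of square functions and rectifiability (Dorronsoro (1985), Tolsa (2009), Tolsa and Toro (2015)), and in particular a theorem of Azzam, Tolsa and Toro (2020). The main work is to derive the hypotheses of that theorem from survival alone.

Section 2 describes the model, and section 3 reduces survival to the convergence of a series. Section 4 contains the characterization, and section 5 applies it to rational parameters. Open questions and the conclusion are in sections 6 and 7. The longer proofs are in the appendix.

## 2. The Uncertainty

There are $L\ge2$ states. Let $\Delta$ be the simplex of probability vectors, and $\Delta^\circ$ the set of strictly positive ones. Under $P^\theta$, $\theta\in\Delta^\circ$, the states are i.i.d. with distribution $\theta$. Let $m_t$ be the vector of counts after $t$ periods, and $f_t=m_t/t$ the empirical frequency. A vector is *rational* if all its coordinates are. Write $|u|=\sum_i u_i$ and $\theta^u=\prod_i\theta_i^{u_i}$, and let $\|\cdot\|$ be the Euclidean norm.

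A *prior* is a Borel probability measure $\nu$ on $\Delta^\circ$. Its Bayesian model $P^\nu=\int P^\theta d\nu$ has forecasts $b^\nu(m_t)$, where

$$b^\nu(u)=\frac{\int\theta\,\theta^u\,d\nu}{\int\theta^u\,d\nu},\qquad u\in[0,\infty)^L .$$

A *frequency rule* is any function $g$ from the rational points of $\Delta$ to $\Delta^\circ$. Its model $P^g$ has forecasts $g(f_t)$, and an arbitrary positive first forecast. Maximum Likelihood over a compact subset of $\Delta^\circ$, with ties broken as a function of the frequency, is an example.

### 2.1. The Economy

The economy is that of Sandroni (2001, section 2.1). Finitely many agents trade long-lived assets in dynamically complete markets. Dividends are bounded above and away from zero. Agents have a common discount factor, and increasing, strictly concave, continuously differentiable utilities with infinite marginal utility at zero. Each maximizes expected discounted utility under a belief that gives positive probability to every finite history. A *frequency agent* is one whose belief is some $P^g$.

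## 3. Basic Concepts

An agent is *driven out* on a path if his wealth tends to zero, and *survives* otherwise. For a belief $Q$, let $dQ_t$ be the probability it gives to the first $t$ observed states.

**Lemma 1** (Sandroni (2000), lemma 2). *In equilibrium, agent $i$ is driven out on any path where $dP^i_t/dP^j_t\to0$ for some agent $j$. He survives on any path where these ratios are bounded away from zero for all $j$.*

**Lemma 2.** *Let $\nu$ be a prior, and $Q$ a belief with positive forecasts $q_t$. Then $P^\nu$-a.s. the ratio $dQ_t/dP^\nu_t$ has a finite limit, which is positive if and only if*

$$\sum_t\|q_t-b^\nu(m_t)\|^2<\infty. \tag{3.1}$$

*In particular, if $\nu\ll\nu'$ then $\sum_t\|b^{\nu'}(m_t)-b^\nu(m_t)\|^2<\infty$, $P^\nu$-a.s.*

**Proof:** With Hellinger distance in place of the norm, this is the theorem of Kabanov, Liptser and Shiryaev (1977). The two series converge together, because $b^\nu(m_t)$ converges a.s. to a point of $\Delta^\circ$. For the last claim, $P^\nu\ll P^{\nu'}$ makes the limit positive. ∎

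By lemma 2, changing forecasts by $O(1/t)$ does not affect an agent's fate. Sandroni's Maximum Likelihood agent, who adds a fixed initial sample to the data, therefore fares like the rule with $g(f)=f$ on $\Delta^\circ$.

For $q_t=g(f_t)$, the event (3.1) is invariant under finite permutations of the data. By the Hewitt–Savage law, its $P^\theta$-probability is zero or one.

**Definition 1.** The *survival set* $G(g,\nu)$ is the Borel set of parameters at which this probability is one. The rule $g$ *matches* $\nu$ if $\nu(G(g,\nu))=1$, or equivalently if $P^\nu\ll P^g$.

Suppose the economy contains agents with beliefs $P^g$ and $P^\nu$. Apply lemma 2 to every agent's belief, and then lemma 1. For $\nu$-almost every $\theta$, the frequency agent survives $P^\theta$-a.s. if $\theta\in G(g,\nu)$, and is driven out $P^\theta$-a.s. otherwise.

## 4. Main Results

Let $\mathcal H^k$ be $k$-dimensional Hausdorff measure.

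**Definition 2.** A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. It is *rectifiable* if it is a sum of $k$-rectifiable measures, $k=0,\dots,L-1$.

The case $k=0$ gives the atomic priors, and $k=L-1$ gives those with a density. Every prior is the sum of a rectifiable measure and an *unrectifiable part* $\nu_u$, which is singular to all rectifiable measures.

**Proposition 1.** *For every prior $\nu$ and every frequency rule $g$, the restriction of $\nu$ to $G(g,\nu)$ is rectifiable.*

**Proof:** See Appendix.

**Corollary 1.** *Suppose some agent has belief $P^\nu$. In any equilibrium, for $\nu_u$-almost every $\theta$, all frequency agents are driven out $P^\theta$-a.s.*

**Example 1.** If $L=2$, then $\nu_u$ is the singular continuous part of $\nu$. So corollary 1 applies to the Cantor distribution. It also applies if the binary digits of the bias are independent, and digit $j$ equals one with probability $\frac12+\frac1{4\sqrt j}$. This prior has dimension one, but it is singular by Kakutani's theorem.

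**Proposition 2.** *If $L\ge4$, some frequency rule matches $\nu$ if and only if $\nu$ is rectifiable. If $L\le3$, some frequency rule matches $\nu$ if and only if $\nu$ is rectifiable and*

$$\sum_{t:\ \nu(\{f_t\})>0}\|f_t-b^\nu(m_t)\|^2<\infty\qquad P^\nu\text{-a.s.} \tag{4.1}$$

*Condition (4.1) holds whenever $\nu$ has finitely many rational atoms.*

**Proof:** See Appendix.

**Corollary 2.** *If $\nu$ satisfies these conditions, there is a frequency rule whose user survives $P^\nu$-a.s. in any equilibrium, whatever the other agents believe.*

The intuition for necessity is as follows. A frequency rule cannot distinguish the counts $m$ and $2m$, so it can follow a Bayesian only if $b^\nu(m)$ is close to $b^\nu(2m)$. In the Gaussian approximation, these two forecasts agree identically only when the prior is uniform on an affine subspace. The forecast is then the projection of the frequency on that subspace. Survival forces the prior to be close to such a measure at all small scales, with square summable errors, and this implies rectifiability.

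For sufficiency, suppose the prior lives on a surface of positive codimension. The frequency typically lies at a distance $d$ of order $t^{-1/2}$ from the surface. An agent who does not know $t$ can act as a Bayesian with $d^{-2}$ observations. For a suitable prior on a small piece of the surface, this turns out to be accurate enough.

## 5. Rational Parameters

Let $\nu$ be carried by the rational points of $\Delta^\circ$, and give positive weight to each. For $L=2$ this is example 2 of Sandroni (2001), without the two deterministic coins. The prior is rectifiable.

**Proposition 3.** *If $L\ge4$, there is a frequency rule whose survival set contains every rational parameter. If $L\le3$, the survival set of every frequency rule omits a dense set of rational parameters.*

**Proof:** The first claim follows from proposition 2. Let $L\le3$, and let $\theta\in G(g,\nu)$ be rational. Under $P^\theta$, the process $m_t-t\theta$ is a mean zero random walk with bounded steps, on a lattice of dimension at most two. It is recurrent, so $f_t=\theta$ infinitely often. Since $\theta$ is an atom, $b^\nu(m_t)\to\theta$. Hence (3.1) forces

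$$g(\theta)=\theta. \tag{5.1}$$

Suppose $G(g,\nu)$ contains all rational points of an open set, and let $\theta$ be one of them. By (5.1), $g(f_t)=f_t$ eventually, $P^\theta$-a.s. By (3.1) and lemma 2, $\sum_t\|f_t-\theta\|^2<\infty$. The Bayesian model with the uniform prior has forecasts $f_t+O(1/t)$, so lemma 2 makes $P^\theta$ absolutely continuous with respect to it. But that model gives probability zero to the event $f_t\to\theta$, a contradiction. ∎

**Corollary 3.** *With two or three states, this Bayesian drives out any given frequency agent, almost surely, at a dense set of rational parameters. With four or more states, some frequency agent survives almost surely at every rational parameter.*

## 6. Extensions

The rules constructed for proposition 2 depend on the prior and are in general discontinuous. I do not know which priors can be matched by a continuous rule. It would also be useful to have a form of (4.1) stated directly in terms of the locations and denominators of the atoms. Finally, the question makes sense for Markov chains, with rules based on transition frequencies. The proofs here cover only independent data.

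## 7. Conclusion

In the economies studied here, an agent who neglects the sample size can survive against a Bayesian only on the rectifiable part of the prior. With four or more states there is no other restriction. With two or three states, recurrence adds one more, and because of it no frequency rule can repair the failure of Maximum Likelihood on the rationals.

## 8. Appendix

Let $D=L-1$. Balls are open and lie in the affine hull of $\Delta$, or in its tangent space, which is identified with $\mathbb R^D$. Put $r_j=2^{-j}$, $B_j(x)=B(x,r_j)$ and $B(R)=B(0,R)$. Let

$$KL(x\|\theta)=\sum_ix_i\log(x_i/\theta_i),\qquad \|\xi\|_x^2=\sum_i\xi_i^2/x_i .$$

Let $\nu_{x,r}$ be the image of $\nu/\nu(B(x,r))$ under $\theta\mapsto(\theta-x)/r$. Standard facts on densities and rectifiable sets are in Mattila (1995).

A *$k$-flat* measure is a nonnegative multiple of $\mathcal H^k$ on an affine $k$-plane. Let $F_B(\mu,\mu')$ be the supremum of $|\int\varphi\,d(\mu-\mu')|$ over 1-Lipschitz functions $\varphi$ that vanish outside $B$. Following Tolsa (2009), with a different normalization, define

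$$\alpha(x,r)=\inf_{\sigma\ k\text{-flat}}\frac{F_{B(x,r)}(\nu,\sigma)}{r\,\nu(B(x,r))}\le1 .$$

**Proposition 4** (Azzam, Tolsa and Toro (2020)). *Let $\nu$ be a Radon measure on a Euclidean space, and let $k\ge1$. Suppose that at every point $x$ of a Borel set $E$,*

$$\int_0^1\alpha(x,r)^2\,\frac{dr}r<\infty\quad\text{and}\quad\limsup_{r\to0}\frac{\nu(B(x,2r))}{\nu(B(x,r))}<\infty .$$

*Then the restriction of $\nu$ to $E$ is $k$-rectifiable.*

### 8.1. Proof of proposition 1

It suffices to treat the normalized restriction of $\nu$ to $G(g,\nu)\cap\mathcal K$, for each compact convex $\mathcal K\subset\Delta^\circ$. By lemma 2, $g$ matches this restriction. So assume that $\nu$ is carried by $\mathcal K$ and that $g$ matches $\nu$. Write $b=b^\nu$, and define

$$\omega(m)=\sqrt{|m|}\;\|b(m)-b(2m)\|,$$

$$Q_j(x)=\Big\{m\in\mathbb Z_+^L:\ 4^j\le|m|<4^{j+1},\ \big\|m-|m|x\big\|\le\sqrt{|m|}\Big\}.$$

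The set $Q_j(x)$ has of order $4^j2^{jD}$ points. Let $\varepsilon_j(x)$ be the lower median of $\omega$ on it, or zero if it is empty.

**Lemma 3.** *For $\nu$-a.e. $x$, $\sum_j\varepsilon_j(x)^2<\infty$. Moreover, for each $\delta>0$, the fraction of $Q_j(x)$ on which $\omega>\delta$ tends to zero.*

**Proof:** The first step is a truncation of the kind used for perpetual integrals (see Kolb and Savov (2020)). Let $c(m)=\|g(m/|m|)-b(m)\|^2$ and $Z_t=\sum_{n\ge t}c(m_n)$. Fix $x\in G(g,\nu)$, so that $Z_t\to0$, $P^x$-a.s. Let $\pi(m)=P^x(m_{|m|}=m)$, and let $\mathcal R$ be the set of $m$ with

$$P^x\big(Z_{|m|}\le1\mid m_{|m|}=m\big)\ge\tfrac12 .$$

Then $P^x(m_t\notin\mathcal R)\le2P^x(Z_t>1)\to0$, and

$$\sum_{m\in\mathcal R}\pi(m)c(m)\le2E^x\sum_tc(m_t)\mathbf 1\{Z_t\le1\}\le2. \tag{8.1}$$

Call $m$ *good* if $m$ and $2m$ both belong to $\mathcal R$. By Stirling's formula, $\pi(m)$ and $\pi(2m)$ are at least a constant times $2^{-jD}$ on $Q_j(x)$. So the fraction of good points tends to one.

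Since $g$ has the same value at $m$ and $2m$, we have $\omega(m)^2\le2|m|(c(m)+c(2m))$. By (8.1), the averages of $\omega^2\mathbf 1_{\rm good}$ over $Q_j(x)$ are summable in $j$. Markov's inequality gives both claims. ∎

**Lemma 4.** *For $\nu$-a.e. $x$, $\limsup_{r\to0}\nu(B(x,2r))/\nu(B(x,r))<\infty$.*

**Proof:** On $\mathcal K$, the function $K(\theta)=KL(x\|\theta)$ is comparable to $\|\theta-x\|^2$, and $\sqrt K$ is Lipschitz. For real $n>0$ put

$$h(n)=\log\int e^{-nK}d\nu,\qquad N(n)=-nh'(n).$$

The function $h$ is convex, nonincreasing and nonpositive. For a.e. $x$ we have $\liminf_{r\to0}r^{-D}\nu(B(x,r))>0$. Hence $N(n)\le2(h(n/2)-h(n))=O(\log n)$.

Suppose $N$ is unbounded on $[1,\infty)$. For $\delta>0$, let $t$ maximize $N(n)n^{-\delta}$ there, and put $R^2=N(t)$. As $\delta\to0$, both $t$ and $R$ tend to infinity. By convexity and the choice of $t$,

$$-h'(n)\ge R^2/t\quad(n\le t),\qquad -h'(n)\le(n/t)^{\delta-1}R^2/t\quad(n\ge1). \tag{8.2}$$

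Consider the convex function $W(u)=\log\int\prod_i(\theta_i/x_i)^{u_i}d\nu$. Let $u=nx+v$, with $|v|=0$, $\|v\|\le4\sqrt t$ and $t/2\le n\le2t$. Then

$$\Big|\sum_iv_i\log(\theta_i/x_i)\Big|\le C\sqrt{tK}\le tK/R+C'R .$$

So $W(u)$ lies between $h(n+t/R)-C'R$ and $h(n-t/R)+C'R$. By (8.2), $W(u)=h(n)+O(R)$.

Let $E_u$ denote expectation under the posterior proportional to $\theta^u\nu$. Then $E_uK=-\partial_nW(nx+v)$. Bound this derivative by difference quotients with step $t/8$, and use (8.2). This gives

$$E_uK\ge(1-o(1))\frac{R^2}t\ \ \text{for }\tfrac58t\le n\le\tfrac78t,\qquad E_uK\le\Big(\frac8{11}+o(1)\Big)\frac{R^2}t\ \ \text{for }\tfrac32t\le n\le2t. \tag{8.3}$$

It also gives $E_uK=O(R^2/t)$, and hence $\|\nabla W(u)\|=O(R/\sqrt t)$, for $\frac58t\le n\le2t$.

Let $Q$ be the set of lattice points with $\frac34t\le|m|\le\frac78t$ and $\|m-|m|x\|\le\sqrt{|m|}$. With $e_i$ the coordinate vectors, convexity gives

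$$0\le E_mK-K(b(m))=\sum_ix_i\big[W(m+e_i)-W(m)-\partial_iW(m)\big]\le\sum_ix_i\big[\partial_iW(m+e_i)-\partial_iW(m)\big].$$

The $i$-th term on the right telescopes along lines parallel to $e_i$, and $O(\#Q/\sqrt t)$ such lines meet $Q$. So the average of $E_mK-K(b(m))$ over $Q$ is $O(R/t)$.

By (8.3), for small $\delta$, at least half of the points of $Q$ satisfy

$$K(b(m))\ge0.9R^2/t,\qquad K(b(2m))\le E_{2m}K\le0.8R^2/t .$$

At these points $\omega(m)$ is at least a constant times $R$. This contradicts lemma 3, because $Q$ occupies a fraction bounded away from zero of the union of two consecutive sets $Q_j(x)$.

Thus $N\le C$ on $[1,\infty)$. Markov's inequality for the posterior gives $e^{h(n)}\le2\nu(K\le2C/n)$. For $1\le\lambda\le n$, it follows that

$$\nu(K\le\lambda/n)\le e^{1+h(n/\lambda)}\le e\lambda^Ce^{h(n)}\le2e\lambda^C\,\nu(K\le2C/n).$$

A large fixed $\lambda$ gives the claim. ∎

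*The Gaussian approximation.* For $\lambda>0$ and $y\in\mathbb R^D$, put

$$\gamma_{\lambda,y}(\xi)=e^{-\lambda\|\xi-y\|_x^2/2},\qquad M^x_\mu(\lambda,y)=\frac{\int\xi\,\gamma_{\lambda,y}\,d\mu}{\int\gamma_{\lambda,y}\,d\mu}.$$

If $\mu$ is flat, $M^x_\mu(\lambda,y)$ is the $\|\cdot\|_x$-projection of $y$ on its plane. In particular it does not depend on $\lambda$.

Give a count vector $m$ the coordinates $\lambda=r^2|m|$ and $y=(m/|m|-x)/r$, and let these range over a compact set. For $x+r\xi\in\mathcal K$,

$$|m|\,KL\big(m/|m|\,\big\|\,x+r\xi\big)=\tfrac\lambda2\|\xi-y\|_x^2+O\big(r(1+\|\xi\|)^3\big).$$

Both the left side and the main term are at least a constant times $\|\xi-y\|^2$. So if $\nu_{x,r}(B(R))\le CR^C$ for $R\ge1$, then $(b(m)-x)/r=M^x_{\nu_{x,r}}(\lambda,y)+O(r)$. Hence

$$\omega(m)=\sqrt\lambda\,\big\|M^x_{\nu_{x,r}}(\lambda,y)-M^x_{\nu_{x,r}}(2\lambda,y)\big\|+O(r). \tag{8.4}$$

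I will use the following *continuation principle* twice. Take $r=r_j\to0$ and $x'\in B_j(x)$, where the centers may vary with $j$. Suppose some functions of $(\lambda,y)$ converge locally uniformly to a real analytic function on $(0,\infty)\times\mathbb R^D$, and tend to zero uniformly on half of the points of $Q_j(x')$. Then the limit is identically zero. Indeed, in the coordinates $(\lambda,\lambda y)$ the count vectors lie on lattices of vanishing mesh. So the limit vanishes on a set of positive Lebesgue measure.

Let $\mathcal F_k$ be the compact set of $k$-flat measures whose plane contains the origin and which give $B(1)$ mass one.

**Lemma 5.** *For $\nu$-a.e. $x$ there is $k(x)\in\{0,\dots,D\}$ such that every subsequence of $\nu_{x,r_j}$ has a further subsequence converging vaguely to a member of $\mathcal F_{k(x)}$.*

**Proof:** By lemma 4, these measures have uniform polynomial growth. So subsequential limits $\mu$ exist, and by lemma 4 again their supports contain the origin. Lemma 3, (8.4) and the continuation principle show that $M=M_\mu^x$ satisfies $M(2\lambda,y)=M(\lambda,y)$ everywhere.

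Use the inner product of $\|\cdot\|_x$. Let $V$ be the affine hull of the support of $\mu$. Almost every $y\in V$ has a unique nearest point $p$ in the support. For each $z$ on the segment from $p$ to $y$,

$$M(\lambda,z)=\lim_{i\to\infty}M(2^i\lambda,z)=p .$$

The derivative of $M(\lambda,\cdot)$ at $z$ is $\lambda$ times the covariance of the measure proportional to $\gamma_{\lambda,z}\mu$. So $\langle\xi,y-p\rangle$ is constant on the support, and hence on $V$. Taking $\xi=y$ and $\xi=p$ gives $y=p$.

By continuity, $M(\lambda,y)=y$ on $V$. This says that $\int\gamma_{\lambda,y}\,d\mu$ is constant in $y\in V$. Letting $\lambda\to\infty$ shows that $\mu$ is flat.

The sets $\mathcal F_k$ are disjoint and compact. If $\nu_{x,r_j}$ converges to a member of one of them along a subsequence, then $\nu_{x,r_{j+1}}$ has the same limit. So the dimension is eventually constant. ∎

*Reduction to a compact set.* By Egorov's theorem and the density theorem, $\nu$ is carried by countably many compact subsets $E$ of its support with the following properties.

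* The dimension $k(x)=k$ is constant on $E$, and $\nu_{x,r_j}$ approaches $\mathcal F_k$ uniformly on $E$.
* There is a Borel set $E'\supset E$ on which $\sum_j\varepsilon_j^2$ is bounded, and a $j_0$ such that $\nu(E'\cap B_j(x))\ge\frac12\nu(B_j(x))$ for $x\in E$ and $j\ge j_0$.

Fix such an $E$. If $k=0$, then $E$ is finite. Otherwise it has two points $x,x'$ at a distance in $[2r_j,4r_j)$ with $j$ arbitrarily large. Uniform convergence to a point mass would then give each of $B_j(x)$ and $B_j(x')$ at most half the mass of the other.

So assume $k\ge1$. Enlarge $j_0$ so that $\nu(B_{j-1}(x))\le2^{k+1/4}\nu(B_j(x))$ for $x\in E$ and $j\ge j_0-2$. Then, with a constant depending on $E$,

$$\nu_{x,r_j}(B(R))\le CR^{k+1/4},\qquad x\in E,\ j\ge j_0,\ R\ge1. \tag{8.5}$$

An elementary estimate on flat measures is needed. Let $\sigma$ and $\tau$ be $k$-flat and sufficiently close on $B(1)$ to the same member of $\mathcal F_k$. Take coordinates $(\xi',\xi'')$ in which $\sigma$ lives on $\{\xi''=0\}$. Then $\tau$ is $c$ times the image of $\sigma$ under $\xi'\mapsto(\xi',v+P\xi')$, with $(c,v,P)$ near $(1,0,0)$. Directly from the definition,

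$$F_{B(R)}(\tau,\sigma)\le CR^{k+1}\big(|c-1|+\|v\|+\|P\|\big),\qquad R\ge1 .$$

Take a smooth bump in $B(1/2)$ that is radial in $\xi'$ and independent of $\xi''$ near the plane. Let $\Psi$ consist of its products with $1$, $\xi''_a$ and $\xi''_a\xi'_i$. Integrating these against $\tau-\sigma$ gives fixed multiples of $c-1$, $cv$ and $cP$. Therefore

$$F_{B(R)}(\tau,\sigma)\le CR^{k+1}\max_{\psi\in\Psi}\Big|\int\psi\,d(\tau-\sigma)\Big|\le C'R^{k+1}F_{B(1)}(\tau,\sigma), \tag{8.6}$$

with constants depending only on $L$. Enlarge $j_0$ again. By compactness, the infimum defining $\alpha_j(x):=\alpha(x,r_j)$ is then attained for $x\in E$ and $j\ge j_0$, and (8.6) applies, after rescaling, to minimizers at consecutive scales.

Let $\mathcal N_j$ be a maximal $(r_j/2)$-separated subset of $E$. Given an integer $p\ge1$, put

$$\varepsilon_j^*(x)=\min_{x'\in B_j(x)}\varepsilon_j(x'),\qquad \zeta_j(x)=\frac{\nu\{\theta\in B(x,2r_j):\operatorname{dist}(\theta,E)>r_{j+p}/8\}}{\nu(B_j(x))}.$$

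The next lemma bounds the distance from flatness at one scale by small multiples of that distance at larger and smaller scales. Its proof is by harmonic approximation, in the manner of Allard (1972).

**Lemma 6.** *There is $C_0$, depending only on $L$, with the following property. For each $\eta>0$ and $p\ge1$ there is $C_1$ such that, for all $x\in E$ and $j\ge j_0$,*

$$\begin{aligned}\alpha_j(x)^2\le{}&\eta\sum_{i=0}^{j-j_0}2^{-i}\alpha_{j-i}(x)^2+C_04^{-p}\sum_{x'\in\mathcal N_{j+p}\cap B(x,2r_j)}\frac{\nu(B_{j+p}(x'))}{\nu(B_j(x))}\,\alpha_{j+p}(x')^2\\&+C_1\big(\varepsilon_j^*(x)^2+\zeta_j(x)+r_j\big).\end{aligned} \tag{8.7}$$

**Proof:** Suppose (8.7) fails with $C_1=l$ at $(x_l,j_l)$, for $l=1,2,\dots$. Write $j=j_l$, $r=r_j$, $a_l=\alpha_j(x_l)$ and $\nu_l=\nu_{x_l,r}$. Then $r\le a_l^2/l$, so $j\to\infty$ and $a_l\to0$. Also

$$\varepsilon_j^*(x_l)=o(a_l),\qquad\zeta_j(x_l)\to0,\qquad\alpha_{j-i}(x_l)\le\eta^{-1/2}2^{i/2}a_l\quad(0\le i\le j-j_0). \tag{8.8}$$

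Let $\sigma_l$ be a best flat approximation of $\nu_l$ on $B(1)$. Along a subsequence, $x_l\to x$, and $\nu_l$ and $\sigma_l$ converge to some $\sigma\in\mathcal F_k$ with plane $V$.

*Step 1: the normalized error has a limit.* I claim that

$$F_{B(R)}(\nu_l,\sigma_l)\le Ca_lR^{k+7/4},\qquad R\ge1. \tag{8.9}$$

For $i\le j-j_0$, let $\tau_i$ be a best flat approximation of $\nu_l$ on $B(2^i)$, with $\tau_0=\sigma_l$. By (8.5) and (8.8), $F_{B(2^i)}(\nu_l,\tau_i)\le Ca_l2^{i(k+7/4)}$. By (8.6), $F_{B(R)}(\tau_{i+1},\tau_i)\le Ca_lR^{k+1}2^{3i/4}$ for $R\ge2^i$. Summing proves (8.9) for $R\le2^{j-j_0}$. For larger $R$, the left side is at most $CR^{k+5/4}$ by (8.5), and $1/a_l\le r^{-1/2}\le CR^{1/2}$.

Along a further subsequence, $(\nu_l-\sigma_l)/a_l$ therefore converges to a tempered distribution $T$. For smooth $\varphi$ supported in $B(R)$, $R\ge1$,

$$|T(\varphi)|\le CR^{k+7/4}\operatorname{Lip}(\varphi). \tag{8.10}$$

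*Step 2: the limit is an infinitesimal change of the flat measure.* In this step use coordinates that are orthonormal for $\|\cdot\|_x$, with $V=\{\xi''=0\}$. Define the real analytic function

$$H(\lambda,y)=T(\gamma_{\lambda,y})\Big/\int\gamma_{\lambda,y}\,d\sigma .$$

By the quotient rule, $(M^{x_l}_{\nu_l}-M^{x_l}_{\sigma_l})/a_l$ converges locally uniformly to $\lambda^{-1}\nabla_yH$. Now $M^{x_l}_{\sigma_l}$ does not depend on $\lambda$, and both $r$ and $\varepsilon^*_j(x_l)$ are $o(a_l)$. So (8.4) and the continuation principle give

$$\nabla_yH(2\lambda,y)=2\nabla_yH(\lambda,y)\quad\text{for all }\lambda,y. \tag{8.11}$$

Hence $H(2^i,y)=H(2^i,0)+2^i(H(1,y)-H(1,0))$. Since $T$ is tempered, this grows at most polynomially in $2^i$, locally uniformly in $y$. On the other hand, $\int\gamma_{\lambda,y}\,d\sigma$ is proportional to $\lambda^{-k/2}e^{-\lambda\|y''\|^2/2}$. So the Gaussian mollifications of $T$ tend to zero off $V$, and $T$ is supported in $V$.

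By (8.10), $T$ has order at most one. The structure theorem for distributions supported in a subspace (Hörmander (1990), theorem 2.3.5) gives

$$T(\varphi)=T_0(\varphi|_V)+\sum_{a=1}^{D-k}T_a\big(\partial_{\xi_a''}\varphi|_V\big),$$

where $T_0$ and the $T_a$ are tempered distributions on $V$. Let $\phi_s$ be the centered Gaussian density on $V$ with covariance $sI$. Up to a constant factor,

$$H(\lambda,y)=(T_0*\phi_{1/\lambda})(y')+\lambda\sum_ay_a''\,(T_a*\phi_{1/\lambda})(y').$$

So (8.11) implies that, for all $s>0$,

$$\nabla T_0*\phi_{s/2}=2\nabla T_0*\phi_s,\qquad T_a*\phi_{s/2}=T_a*\phi_s .$$

Letting $s\to0$ in the first identity shows that $T_0$ is constant. Dividing the difference of the two sides of the second by $s$, and letting $s\to0$, shows that $T_a$ is harmonic. Being tempered, it is a polynomial. Apply (8.10) to $\xi''_a\psi(\xi/R)$, for an arbitrary test function $\psi$. This gives $T_a(\psi(\cdot/R)|_V)=O(R^{k+7/4})$, so $T_a$ has degree at most one.

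Thus $T(\varphi)=\int(c\varphi+\ell\cdot\nabla\varphi)\,d\sigma$ for a constant $c$ and an affine vector field $\ell$. Let $\sigma_l'$ be $1+ca_l$ times the image of $\sigma_l$ under $\xi\mapsto\xi+a_l\ell(\xi)$. This measure is flat, and $(\sigma_l'-\sigma_l)/a_l\to T$. Consequently

$$\int\psi_l\,d(\nu_l-\sigma_l')=o(a_l)\quad\text{for every convergent sequence }\psi_l\text{ in }C_c^\infty. \tag{8.12}$$

*Step 3: from smooth to Lipschitz test functions.* In this step, constants $C$ depend only on $L$. Let $V_l$ be the plane of $\sigma_l'$, and let $\rho=2^{-p}/4$.

Choose balls $B(z,\rho)$ of bounded overlap, with centers $z\in V_l\cap B(3/2)$, and smooth functions $\Phi_z\ge0$ supported in them. Arrange that $\operatorname{Lip}(\Phi_z)\le C/\rho$, that $\sum_z\Phi_z\le1$, and that $\sum_z\Phi_z=1$ on $V_l\cap B(5/4)$. These objects can be obtained from a fixed family by rigid motions tending to the identity, so (8.12) applies to them.

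The masses $\nu_l(B(z,\rho/2))$ stay bounded away from zero, while $\zeta_j(x_l)\to0$. So, for large $l$, each $z$ is within $\rho$ of the rescaled set $E$. Hence $B(z,\rho)$ lies in the rescaled copy $B_z$ of a ball $B_{j+p}(x_z)$, with $x_z\in\mathcal N_{j+p}\cap B(x_l,2r)$. Each net point is used at most $C$ times.

Let $\tau_z$ be a best flat approximation of $\nu_l$ on $B_z$. Its error is

$$d_z=2^{-p}\,\nu_l(B_z)\,\alpha_{j+p}(x_z),$$

which tends to zero. So (8.6), rescaled to $B(z,\rho)$, applies to $\tau_z$ and $\sigma_l'$. Write $\tau_z-\sigma_l'=(\tau_z-\nu_l)+(\nu_l-\sigma_l')$ in its middle term, and use (8.12). With the triangle inequality, this gives

$$F_{B(z,\rho)}(\nu_l,\sigma_l')\le Cd_z+o(a_l). \tag{8.13}$$

Let $\varphi$ be 1-Lipschitz and vanish outside $B(1)$. Decompose it as

$$\varphi=\sum_z\varphi(z)\Phi_z+\sum_z(\varphi-\varphi(z))\Phi_z+\varphi\Big(1-\sum_z\Phi_z\Big),$$

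and integrate against $\nu_l-\sigma_l'$. The first sum contributes $o(a_l)$, by (8.12). Each term of the second is $C$-Lipschitz, so (8.13) applies to it. The absolute value of the last term is at most $\chi(1-\sum_z\Phi_z)$, where $\chi$ is a fixed smooth bump in $B(5/4)$. This nonnegative smooth function vanishes on $V_l$, so by (8.12) the last term also contributes $o(a_l)$.

These bounds are uniform in $\varphi$. Therefore

$$a_l\le F_{B(1)}(\nu_l,\sigma_l')\le o(a_l)+C\sum_zd_z .$$

For large $l$ we have $\sum_z\nu_l(B_z)\le C$. The Cauchy–Schwarz inequality then bounds $a_l^2$ by the second term on the right of (8.7), for a suitable $C_0$ depending only on $L$. This contradicts the failure of (8.7). ∎

*Completion of the proof.* Put

$$S_j=\sum_{x\in\mathcal N_j}\nu(B_j(x))\,\alpha_j(x)^2 .$$

The balls have bounded overlap, so the $S_j$ are bounded. If $x,x'\in E$ and $\|x-x'\|\le r_i$, with $i\ge j_0$, then $B_i(x)\subset B_{i-1}(x')$. By doubling, $\alpha_i(x)\le C\alpha_{i-1}(x')$. Taking $x'\in\mathcal N_{i-1}$ gives, for $j\ge i\ge j_0$,

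$$\sum_{x\in\mathcal N_j}\nu(B_j(x))\,\alpha_i(x)^2\le CS_{i-1},\qquad\int_E\alpha_i^2\,d\nu\le CS_{i-1}. \tag{8.14}$$

Multiply (8.7) by $\nu(B_j(x))$ and sum over $\mathcal N_j$. With $C$ depending only on $L$,

$$S_j\le C\eta\sum_{i=0}^{j-j_0}2^{-i}S_{j-i-1}+C4^{-p}S_{j+p}+CC_1s_j,$$

where

$$s_j=\int_{E'}\varepsilon_j^2\,d\nu+\nu\{r_{j+p}/8<\operatorname{dist}(\cdot,E)\le2r_j\}+r_j .$$

The $s_j$ are summable. Choose $\eta$ and $p$ with $2C\eta+C4^{-p}\le1/2$, and sum over $j_0\le j\le J$. At most $p+1$ indices on the right fall outside this range, and the corresponding terms are bounded. So $\sum_jS_j<\infty$.

By (8.14), $\sum_j\alpha_j(x)^2<\infty$ for a.e. $x\in E$. Doubling gives $\alpha(x,r)\le C\alpha_j(x)$ for $r_{j+1}\le r\le r_j$. By proposition 4, $\nu$ is $k$-rectifiable on $E$. Countably many such sets carry $\nu$, so $\nu$ is rectifiable. ∎

### 8.2. Proof of proposition 2

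**Lemma 7.** *Let $\Gamma\subset\Delta^\circ$ be a $C^1$ submanifold of dimension $k$, with $1\le k<D$. Every point of $\Gamma$ has a neighborhood in $\Gamma$ such that each prior $\mu\ll\mathcal H^k$ carried by this neighborhood is matched by a frequency rule.*

**Proof:** Center coordinates $(\xi',\xi'')$ at the given point $\theta_0$. Take them orthonormal for $\|\cdot\|_{\theta_0}$, with tangent plane $\{\xi''=0\}$. Norms and balls in this proof refer to these coordinates. Constants $C$ depend only on $L$, and $\delta>0$ is small in terms of them. The constants implied by $\lesssim$ may depend on all fixed data.

Near $\theta_0$, the manifold is the graph of a compactly supported $\delta$-Lipschitz map $A$ on $\mathbb R^k$. Take $\rho$ small enough that this holds on $B(8\rho)$ and that, for $y,\theta\in B(8\rho)$,

$$\big|KL(y\|\theta)-\tfrac12\|\theta-y\|_y^2\big|\le\delta\|\theta-y\|^2,\qquad(1-\delta)\|\cdot\|^2\le\|\cdot\|_y^2\le(1+\delta)\|\cdot\|^2 .$$

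The first difference is also $\lesssim\|\theta-y\|^3$. The neighborhood will be $\Gamma\cap B(\rho)$.

Let $\sigma$ be the law of $(\xi',A(\xi'))$ for $\xi'$ uniform on $\{\|\xi'\|<4\rho\}$, and write $b=b^\sigma$. For $y\in B(2\rho)$, put $d=d(y)=\|y''-A(y')\|$ and define

$$g(y)=b(y/d^2)\ \text{ if }d>0,\qquad g(y)=y=\lim_{n\to\infty}b(ny)\ \text{ if }d=0 .$$

Elsewhere $g$ is arbitrary. Since $\mu\ll\sigma$, and $f_t\in B(2\rho)$ eventually under $P^\mu$, lemma 2 reduces the claim to

$$\sum_tE^\sigma\big[\mathbf 1\{f_t\in B(2\rho)\}\,\|g(f_t)-b(m_t)\|^2\big]<\infty. \tag{8.15}$$

*Step 1: a square function.* Let $s$ range over the dyadic numbers in $(0,1]$. For $a\in\mathbb R^k$, let $\ell_{a,s}$ be the first order Taylor polynomial at $a$ of $A*\phi_{s^2}$, where $\phi_{s^2}$ is the Gaussian density of covariance $s^2I$. Put

$$\kappa(w)=s^{-1}\|(A-\ell_{a,s})(a+sw)\|\le C\delta(1+\|w\|),\qquad\beta_s(a)^2=\int\kappa(w)^2e^{-\|w\|^2/8}\,dw .$$

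As a function of $a$, the difference $(A-\ell_{a,s})(a+sw)$ is obtained from $A$ by a Fourier multiplier. At frequency $\eta$, this multiplier is at most $C(1+\|w\|)^2\min(\|s\eta\|^2,1)$ in modulus. Plancherel's theorem gives the following case of Dorronsoro's (1985) estimate:

$$\sum_s\int\beta_s(a)^2\,da\lesssim\int\|\nabla A\|^2<\infty. \tag{8.16}$$

*Step 2: changing the sample size by a bounded factor.* Let $y\in B(2\rho)$, $\|a-y'\|\le s$ and $z=d/s$. I claim that, for real $n,n'\in[s^{-2},4s^{-2}]$,

$$\|b(ny)-b(n'y)\|\lesssim s\,e^{C\delta z^2}\,(\beta_s(a)+s). \tag{8.17}$$

Write $\xi'=a+sw$, $\theta(w)=(\xi',A(\xi'))$ and $\bar\theta(w)=(\xi',\ell_{a,s}(\xi'))$. Let $q(w)$ be the Gaussian density proportional to $\exp(-n\|\bar\theta(w)-y\|_y^2/2)$. The $q$-mean $\bar y$ of $\bar\theta$ is the $\|\cdot\|_y$-projection of $y$ on the graph of $\ell_{a,s}$. It does not depend on $n$.

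The precision matrix of $q$ lies between $(1-C\delta)I$ and $(4+C\delta)I$, and its mean has norm at most $2+C\delta z$. So $q(w)\lesssim e^{C\delta z^2-\|w\|^2/4}$.

The posterior density of $w$ is proportional to $\Lambda q$, where

$$\Lambda=e^{J}\,\mathbf 1\{\|\xi'\|<4\rho\},\qquad J=\tfrac n2\|\bar\theta-y\|_y^2-nKL(y\|\theta).$$

Where the indicator equals one,

$$|J|\lesssim(\kappa+s)(1+z+\|w\|)^3\quad\text{and}\quad|J|\le C\delta(1+z^2+\|w\|^2).$$

Where it equals zero, $s(1+\|w\|)\ge2\rho$. In both cases,

$$|\Lambda-1|\lesssim(\kappa+s)\,e^{C\delta(z^2+\|w\|^2)} .$$

Integrating only over $\|\xi'-y'\|\le\rho s$ shows that $\int\Lambda q\gtrsim e^{-C\delta z^2}$. Finally,

$$b(ny)-\bar y=\frac{\int(\bar\theta-\bar y)(\Lambda-1)q+\int(\theta-\bar\theta)\Lambda q}{\int\Lambda q}.$$

By these bounds and the Cauchy–Schwarz inequality, $\|b(ny)-\bar y\|$ satisfies the bound in (8.17). The same holds for $n'$, which proves the claim.

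*Step 3: summation.* Let $t\ge4$, $r=t^{-1/2}$ and $c_{s,t}=\min(s/r,r/s)$. Pass from sample size $t$ to sample size $d^{-2}$ by applying (8.17) at the dyadic scales between $\min(r,d)$ and $2\max(r,d)$. At these scales,

$$z\le\max(1,d/r),\qquad s\le4r(1+d/r)^2c_{s,t}.$$

For $s<t^{-3/4}$, use the base point $y'$ and the bound $\beta_s\lesssim1$. For the other scales, use any base point $a$ within $t^{-3/4}$ of $y'$. Since $\sum_sc_{s,t}\lesssim1$, the Cauchy–Schwarz inequality gives

$$\|g(y)-b(ty)\|^2\lesssim e^{C\delta td^2}\Big[t^{-3/2}+t^{-1}\sum_sc_{s,t}\big(\beta_s(a)^2+s^2\big)\Big].$$

By Stirling's formula, $P^\theta(f_t=y)\lesssim t^{-D/2}e^{-tKL(y\|\theta)}$. Integrating over $\sigma$ gives

$$P^\sigma(f_t=y)\lesssim t^{-(D+k)/2}e^{-td^2/6}.$$

The possible values of $f_t$ lie on a lattice whose cells have diameter $O(1/t)$ and volume of order $t^{-D}$. Average over each cell, taking $a$ to be the first $k$ coordinates of its points. This turns the sum over $y$ into an integral. Integration in $y''$ contributes a factor $t^{-(D-k)/2}$, because $\delta$ is small. So, for large $t$, the $t$-th term of (8.15) is

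$$\lesssim t^{-3/2}+t^{-1}\sum_sc_{s,t}\Big(\int\beta_s(a)^2\,da+s^2\Big).$$

Since $\sum_tc_{s,t}/t$ is bounded uniformly in $s$, (8.16) gives (8.15). ∎

*Necessity in proposition 2.* Suppose $g$ matches $\nu$. By proposition 1, $\nu$ is rectifiable. If $L\le3$, the recurrence argument that gave (5.1) shows that $g$ fixes every rational atom of $\nu$. The series (4.1) is then a subseries of (3.1).

*Sufficiency.* Let $\nu$ be rectifiable. Up to an $\mathcal H^k$-null set, a Lipschitz image of $\mathbb R^k$ is covered by countably many $C^1$ submanifolds. Also, the nonatomic part of $\nu$ gives the rational points mass zero. By inner regularity, $\nu$ is carried by disjoint compact sets $K_1,K_2,\ldots\subset\Delta^\circ$ of positive mass, each of one of three kinds:

1. a single atom;
2. a set without rational points on which $\nu\ll\mathcal H^D$;
3. a set without rational points on which lemma 7 applies to the normalized restriction of $\nu$.

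The normalized restriction to $K_l$ is matched by some rule $g_l$. In the first case, take a constant rule. In the second, take $g_l(f)=f$ on $\Delta^\circ$, whose forecasts are eventually within $O(1/t)$ of those of the uniform prior. In the third, use lemma 7. By lemma 2, for $\nu$-a.e. $\theta\in K_l$,

$$\sum_t\|g_l(f_t)-b^\nu(m_t)\|^2<\infty\qquad P^\theta\text{-a.s.} \tag{8.18}$$

To combine these rules, let $U_l=\{y:0<\operatorname{dist}(y,K_l)<\delta_l\}$. If $\theta\notin K_l$, then $f_t\to\theta$ implies that the probability of ever visiting $U_l$ tends to zero with $\delta_l$. Choose $\delta_l$ so small that

$$\int_{\theta\notin K_l}P^\theta(f_t\in U_l\text{ for some }t)\,d\nu\le2^{-l},$$

and also so small that the closure of $U_l$ misses $K_1,\dots,K_{l-1}$. Define $g(y)=g_l(y)$ if $l$ is the largest index with $y\in U_l$. Let $g(y)$ be uniform if there is no largest index. If $L\le3$, override this definition by $g(y)=y$ at the rational atoms of $\nu$.

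Draw $\theta$ from $\nu$ and the path from $P^\theta$, and let $i$ be the index with $\theta\in K_i$. By the Borel–Cantelli lemma, the path almost surely visits only finitely many of the sets $U_l$ with $l>i$. It visits each of them only finitely often, because their closures miss $\theta$. Moreover, $f_t\in U_i\cup K_i$ eventually. So, for large $t$, we have $g(f_t)=g_i(f_t)$, unless $f_t\in K_i$ or the override applies.

The event $f_t\in K_i$ is possible only if $K_i$ is a rational atom. If $L\ge4$, then $P^\theta(f_t=\theta)=O(t^{-3/2})$, so this event occurs finitely often. If $L\le3$, every exceptional time has $f_t$ equal to an atom, and (4.1) bounds the total contribution of these times. In either case, (8.18) shows that $g$ matches $\nu$.

*The last assertion.* Suppose $\nu$ has finitely many rational atoms. Those different from $\theta$ are visited finitely often. If $\theta$ is itself an atom, lemma 2 gives $\sum_t\|\theta-b^\nu(m_t)\|^2<\infty$, $P^\theta$-a.s. So (4.1) holds. ∎
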